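# Annealing Theorems for Entropy-Regularized and Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization makes distributional dynamic programming converge at a fixed temperature, but optimality requires the temperature to vanish. We ask what happens when it is lowered at every iteration, and find that the speed of cooling decides which optimal policy is learned. Under a coverage condition, we determine exactly which schedules, with or without temperature decoupling, always yield convergent policies and return distributions. Cooling at geometric rate $\rho$ selects the optimal policy of least relative entropy under the discount $\gamma/\rho$, rather than the task's discount $\gamma$. At the critical rate $\rho=\gamma$, convergence can fail on countable state spaces. It nevertheless holds in every tabular problem, provided that $\tau_n/\gamma^n\to\infty$ and successive temperature ratios are monotone. Under any faster geometric cooling the iterates can be chaotic, with return distributions that equidistribute on a Cantor set.

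## 1 Introduction

The optimal policies of a Markov decision process (MDP) share their expected return and may share little else. When there are several, value iteration need not settle on one, and the return distributions computed by distributional reinforcement learning need not converge [2].

Jhaveri, Wiltzer, Shafto, Bellemare, and Meger [1] address this with entropy regularization. At a fixed temperature, their soft distributional Bellman iterates converge. To remove the regularization, they introduce the *temperature decoupling gambit*: values are computed at temperature $\sigma$, actions are drawn at temperature $\tau$, and $\sigma/\tau\to0$. The limit is the reference policy conditioned on playing optimally. Their algorithm freezes both temperatures and iterates nearly to equilibrium, and suitable temperatures are not known in advance. The obvious alternative is to cool after every backup and never stop.

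In this work, we ask which optimal policy, if any, this single loop learns. One might expect the schedule to affect only the speed of convergence, but it changes the limit. At iteration $n$, the entropy term $k$ steps ahead was computed $k$ iterations ago, when the temperature was higher. Relative to the current temperature, its weight is $\gamma^k\tau_{n-k}/\tau_n$. For $\tau_n=\rho^n$, this is $(\gamma/\rho)^k$.

We show that exactly two kinds of schedule converge in general (Theorem 3.2). One is a strengthened gambit. The other has a cooling rate $\rho>\gamma$ and discounts entropy by $\gamma/\rho$. At $\rho=\gamma$, the rescaled iteration is no longer a uniform contraction, and its iterates can be unbounded. In tabular MDPs, we expand them down to their constant term and prove that policies still converge, with no ergodicity or aperiodicity assumption (Theorems 4.1 and 4.2). For $\rho<\gamma$, we construct an MDP in which the learned action has the statistics of a fair coin across iterations (Theorem 4.4).

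## 2 Preliminaries

All sets and functions are Borel. We write $\|\cdot\|$ for the supremum norm and $W_p$ for the $p$-Wasserstein distance, $1\le p<\infty$.

### 2.1 Markov Decision Processes and Reference-Optimality

An MDP has Euclidean Borel state and action spaces, a transition kernel $P$, and a discount $\gamma\in(0,1)$, which is fixed throughout. Rewards are uniformly bounded and, as in [3], may be random, with mean $r(x,a)$. We write $P_{x,a}u:=\int u\,dP_{x,a}$. An MDP is *tabular* if it has finitely many states and actions.

Fix a reference policy $\pi^{\rm ref}$. For bounded $q$ and $\tau>0$, define
$$
\mathcal V_\tau q(x):=\tau\log\int e^{q(x,a)/\tau}\,d\pi^{\rm ref}_x(a),\qquad d(\mathcal G_\tau q)_x\propto e^{q(x,\cdot)/\tau}\,d\pi^{\rm ref}_x .
$$
Let $\mathcal V_0q(x)$ be the $\pi^{\rm ref}_x$-essential supremum of $q(x,\cdot)$, and set $\mathcal B_\tau q:=r+\gamma P\mathcal V_\tau q$.

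We write $q^\star$ for the fixed point of $\mathcal B_0$, called the reference-optimal action-value function in [1]. In a tabular MDP with a fully supported reference, it is the usual optimal one. Put
$$
v^\star:=\mathcal V_0q^\star,\qquad \Delta:=v^\star-q^\star,\qquad \mathsf N(x):=\{a:\Delta(x,a)=0\}.
$$
We call the actions in $\mathsf N(x)$ *optimal*.

**Assumption 2.1.** There is $p_0>0$ with $\pi^{\rm ref}_x(\mathsf N(x))\ge p_0$ for all $x$.

Every tabular MDP satisfies this. It also follows from the coverage assumption of [1, Section 3], which imposes the same bound on the maximizers of every soft-optimal action-value function, since those functions then converge uniformly to $q^\star$.

### 2.2 Annealed Soft Distributional Value Iteration

The soft distributional Bellman operator of [1] is
$$
(\mathcal T^\pi_\tau\zeta)_{x,a}:=\operatorname{law}\big(R+\gamma Z-\gamma\tau\,\mathrm{KL}(\pi_{X'}\|\pi^{\rm ref}_{X'})\big).
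$$
Here $X'\sim P_{x,a}$, $A'\sim\pi_{X'}$, $Z\sim\zeta_{X',A'}$, and $R$ is an independent reward at $(x,a)$. The return distribution function $\zeta^\pi$ is the fixed point of $\mathcal T^\pi_0$, in which the penalty is absent.

A *schedule* is a pair of sequences with $0\le\sigma_n\le\tau_n$, $\tau_n>0$, and $\tau_n\to0$. Starting from any $\zeta^0$ with uniformly bounded supports and mean $q_0$, we iterate
$$
\pi^n:=\mathcal G_{\tau_n}q_n,\qquad q_{n+1}:=\mathcal B_{\sigma_n}q_n,\qquad \zeta^{n+1}:=\mathcal T^{\pi^n}_{\tau_n}\zeta^n, \tag{1}
$$
and we write $v_n:=\mathcal V_{\sigma_n}q_n$.

The schedule is *coupled* if $\sigma_n=\tau_n$. In that case $q_n$ is the mean of $\zeta^n$, and (1) applies the soft distributional optimality operator of [1, Section 4.1] once at each temperature.

**Definition 2.2.** A schedule is *convergent* on a class of MDPs if $\zeta^n_{x,a}$ converges weakly for every MDP in the class, every initialization, and every $(x,a)$.

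## 3 Convergence in One Loop: The Cooling Rate as a Discount Factor

In this section, we classify the convergent schedules. We begin with their limits. Let
$$
\Phi(u)(x):=\log\int_{\mathsf N(x)}e^{P_{x,a}u}\,d\pi^{\rm ref}_x(a).
$$
This map is monotone and commutes with adding constants. Hence, for $\kappa\in[0,1)$, the equation $u=\Phi(\kappa u)$ has a unique bounded solution $u^\kappa$.

**Definition 3.1.** For $\kappa\in[0,1)$ and $\beta\in[0,1]$, let
$$
d\pi^{[\kappa,\beta]}_x(a)\propto \mathbf 1_{\mathsf N(x)}(a)\,e^{\beta\kappa P_{x,a}u^\kappa}\,d\pi^{\rm ref}_x(a),\qquad \pi^{[\kappa]}:=\pi^{[\kappa,1]}.
$$

By the Gibbs variational principle, $\pi^{[\kappa]}$ minimizes $\mathbb E\sum_t\kappa^t\,\mathrm{KL}(\pi_{X_t}\|\pi^{\rm ref}_{X_t})$ among policies that play only optimal actions. The two limits contrasted in [1] both belong to this family. The gambit gives $\pi^{[0]}$, and tabular entropy-regularized optima tend to $\pi^{[\gamma]}$. The parameter $\beta$ reduces all future terms by a common factor, as in quasi-hyperbolic discounting [16].

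**Theorem 3.2.** *A schedule is convergent on the MDPs satisfying Assumption 2.1 if and only if one of the following holds:*

- **(G)** $\ \gamma^n+\sum_{k=1}^n\gamma^k\sigma_{n-k}=o(\tau_n)$;
- **(D)** $\ \tau_{n+1}/\tau_n\to\rho\in(\gamma,1]$ *and* $\sigma_n/\tau_n\to\beta\in(0,1]$.

*Let $\pi=\pi^{[0]}$ under (G) and $\pi=\pi^{[\gamma/\rho,\beta]}$ under (D). Then, for all $x$, $a$, and $p$,*
$$
\|\pi^n_x-\pi_x\|_{\rm TV}\to0\quad\text{and}\quad W_p(\zeta^n_{x,a},\zeta^\pi_{x,a})\to0 .
$$
*If neither condition holds, both policies and return distributions fail to converge in some MDP with countably many states and two actions.* [Proof in Appendix A]

The convergence statement allows continuous actions and requires no problem-dependent tuning.

Condition (G) is the single-loop form of the gambit. It holds for $\tau_n=\rho^n$ and $\sigma_n=\tau_n^2$ when $\gamma<\rho<1$. It is stronger than asking that $\sigma_n/\tau_n$ and $\gamma^n/\tau_n$ both vanish, as the schedule $\sigma_n=\gamma^n$, $\tau_n=\sqrt{n+1}\,\gamma^n$ shows.

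A coupled schedule never satisfies (G). It is therefore convergent precisely when $\tau_{n+1}/\tau_n$ has a limit greater than $\gamma$. In particular, halving the temperature at isolated times is not convergent, however long one waits between halvings.

### 3.1 Demonstration

Consider two actions, $+$ and $-$, with a uniform reference. At a root state $o$, action $+$ pays a fair $\pm1$ reward and leads to an absorbing state where both actions pay $0$. Action $-$ pays $0$ and leads to an absorbing state where the actions pay $0$ and $-1$.

Both root actions are optimal. Under (D), their limiting odds are $2^{\beta\gamma/(\rho-\gamma)}$. The limiting probability of $+$ is also the variance of the limiting return. For $\gamma=1/2$, its exact values are as follows.

| Schedule | any satisfying (G) | coupled, $1/(n+1)$ | coupled, $0.75^n$ | coupled, $0.6^n$ |
|---|---|---|---|---|
| $\lim\pi^n_o(+)$ | $1/2$ | $2/3$ | $4/5$ | $32/33$ |

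### 3.2 Sampled Updates

With decreasing step sizes, even polynomial cooling changes the limit. In a tabular MDP, synchronous soft Q-learning draws a fresh reward $R$ and next state $X'$ for each pair and sets
$$
q_{n+1}(x,a):=\Big(1-\frac\alpha n\Big)q_n(x,a)+\frac\alpha n\big(R+\gamma\mathcal V_{\tau_n}q_n(X')\big),\qquad n\ge n_0>\alpha>0 .
$$

**Theorem 3.3.** *Let $\tau_n=n^{-\theta}$. If $0<\theta<\min\{1/2,\alpha(1-\gamma)\}$, then almost surely*
$$
\mathcal G_{\tau_n}q_n\to\pi^{[\kappa]}\quad\text{with}\quad\kappa=\frac{\gamma\alpha}{\alpha-\theta}.
$$
*If $\theta>\alpha(1-\gamma)$, these policies fail to converge for some deterministic tabular MDP and initialization.* [Proof in Appendix A]

## 4 Tabular MDPs at and beyond the Critical Rate

The counterexamples behind Theorem 3.2 may use infinitely many states. In this section, we study coupled schedules in tabular MDPs.

### 4.1 Convergence at the Critical Rate

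Call a coupled schedule *critical* if $\kappa_n:=\gamma\tau_{n-1}/\tau_n$ is nondecreasing with limit $1$ and $\tau_n/\gamma^n\to\infty$. Examples are $\log(n+2)\gamma^n$, $(n+1)\gamma^n$, and $e^{\sqrt n}\gamma^n$.

A critical schedule determines two sequences through $c_0=\ell_0=0$ and
$$
c_n=\kappa_nc_{n-1}+1,\qquad \ell_n=\kappa_n\ell_{n-1}+e^{-\ell_n}.
$$
Both diverge, and $\ell_n=o(c_n)$ (Lemma B.1).

**Theorem 4.1.** *For every tabular MDP, there are functions $g,m,h$ on its states such that, for every critical schedule and initialization,*
$$
v_n=v^\star+\tau_n\big(c_n\,g+\ell_n\,m+h+o(1)\big).
$$
*Moreover, $\pi^{[1]}:=\lim_{\kappa\uparrow1}\pi^{[\kappa]}$ exists, $\pi^n\to\pi^{[1]}$, and $\zeta^n\to\zeta^{\pi^{[1]}}$ in every $W_p$.* [Proof in Appendix B]

The three functions break ties in order. First, $g$ favors optimal actions that lead to a high long-run entropy rate. Next, $m$ counts departures from regions in which the agent can linger without lowering that rate, since the timing of each departure supplies extra entropy. Finally, $h$ sets the odds among the remaining actions.

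**Theorem 4.2.** *Consider a coupled schedule for which $\tau_{n+1}/\tau_n$ is eventually monotone, with limit $\rho$. It is convergent on tabular MDPs if and only if $\tau_n/\gamma^n\to\infty$. In that case, the limiting policy is $\pi^{[\gamma/\rho]}$.* [Proof in Appendix B]

**Remark 4.3.** Monotonicity cannot simply be dropped. For $\tau_n=(n+2+(-1)^n)\gamma^n$, take $b_k=(-1)^k$ and $d=0$ in formula (3) below. This gives a tabular MDP whose log-odds at the root are $((-1)^n-\tfrac12)\log2+o(1)$.

### 4.2 Chaos beyond the Critical Rate

Here we also allow $\tau_n=0$, in which case $\pi^n$ may be any greedy policy. Thus $\tau_n\equiv0$ is classical distributional value iteration.

We define an MDP $\mathcal M_L$ with actions $\pm$, a uniform reference, and five *decision states* $1,2,3,4,o$. Let $U$ be uniform on $\{1,2,3,4\}$, and let $Y:=\delta_1-\delta_2$ and $S:=\delta_3-\delta_4$. The next decision state has law
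$$
K_{1,\pm}=U\pm\tfrac14Y,\quad K_{2,\pm}=U\pm\tfrac14S,\quad K_{3,\pm}=U\pm\tfrac14(Y+S),\quad K_{4,\pm}=U\pm\tfrac14(Y-S),
$$
$$
K_{o,\pm}=\tfrac12\delta_o+\tfrac12K_{2,\pm}.
$$
Each decision state is reached through its own corridor of $L-1$ states, where actions have no effect. So there are $5L$ states in all. Every reward is zero, except that $(o,+)$ pays a fair $\pm1$ reward. In particular, every policy is optimal.

For $\omega\in\{0,1\}^{\{1,2,\dots\}}$, let
$$
\mu_\omega:=\operatorname{law}\Big(\sum_{i=1}^{N}\gamma^{iL}\omega_i\xi_i\Big),
$$
where $\mathbb P(N\ge i)=2^{-i}$, the $\xi_i$ are fair signs, and all these variables are independent. This is the return from $(o,-)$ when $+$ is played on the $i$th return to $o$ exactly if $\omega_i=1$. Its variance $\sum_i(\gamma^{2L}/2)^i\omega_i$ determines $\omega$. Hence the laws $\mu_\omega$ form a Cantor set $\mathcal C$.

Recall that a binary sequence is *normal* if every word of length $j$ occurs in it with frequency $2^{-j}$.

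**Theorem 4.4.** *Let $0\le\rho<\gamma$, and choose $L$ with $12\rho^L\le\gamma^L$. Run (1) on $\mathcal M_L$ with any coupled schedule satisfying $0\le\tau_n\le\bar\tau\rho^n$. For Lebesgue-almost every $q_0$ such that*
$$
|v_0(1)-v_0(2)|+|v_0(3)-v_0(4)|>\bar\tau,
$$
*there is a normal sequence $(\omega_k)$ with $\pi^{kL}_o(+)-\omega_k\to0$. The set of limit points of $(\zeta^{kL}_{o,-})_k$ is exactly $\mathcal C$. Moreover, this sequence equidistributes according to the law of $\mu_\omega$ under independent fair bits $\omega_i$.* [Proof in Appendix B]

Taking $\bar\tau=\rho=0$ and $L=1$ shows that classical distributional value iteration is chaotic from almost every initialization of a five-state MDP, whatever the tie-breaking rule.

## 5 Related Work

The operators, the gambit, and the policy $\pi^{[0]}$ are taken from [1], where temperatures stay fixed during dynamic programming. Müller and Cayci [5] identify the limit of the tabular regularization path and its exponential rate of convergence. Li, Lan, and Zhao [6] show that a homotopic mirror descent method, which evaluates each policy, converges to the uniform policy on optimal actions. Annealing has also been analyzed for continuous-time mirror descent [7] and fitted Q-iteration [8].

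The closest analysis of annealed soft value iteration is by Smirnova and Dohmatob [4]. They find the threshold $\rho=\gamma$ in the convergence rate of *values*, and show that faster cooling retains the rate of exact value iteration. Our results concern the choice among optimal policies, which such bounds do not determine. They show that the schedules with the best value bounds can leave policies and return distributions without limits.

Bellemare, Dabney, and Munos [2] show that distributional value iteration approaches the set of nonstationary optimal return distributions. They also give an oscillating example based on a particular tie-breaking rule. A two-state cycle with alternating value errors, which we also use, appears in [9, Appendix A.1]. Representing subtraction inside value iteration by a common offset, as $\mathcal M_L$ does, follows Balaji et al. [10], who use it to prove complexity lower bounds.

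The proof of Theorem 4.1 uses end components [12], a nonlinear Perron–Frobenius theorem [11], and correctors in the manner of perturbed test functions [14]. The function $m$ is a stochastic analogue of the chain length in Rothblum's index theorem for nonnegative matrices [13].

## 6 Discussion

A cooling schedule is part of the specification of the policy being learned. We have determined which schedules specify a policy at all, and which policy they specify.

Some cases remain open. Our tabular classification covers coupled schedules with eventually monotone ratios, and we do not classify irregular schedules there. Theorem 3.3 assumes synchronous sampling, and it leaves open the case $\theta=\alpha(1-\gamma)$ and the range $1/2\le\theta<\alpha(1-\gamma)$. Finally, Assumption 2.1 excludes continuous problems whose optimal actions have zero reference mass.

## A Proofs for Section 3

We first rescale the iteration. Let $e_n:=(q_n-q^\star)/\tau_n$ and
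$$
\Phi_\sigma(u)(x):=\log\int e^{P_{x,a}u-\Delta(x,a)/\sigma}\,d\pi^{\rm ref}_x(a).
$$
Like $\Phi$, this map is monotone and commutes with adding constants. Since $\Delta\ge0$ almost everywhere, Assumption 2.1 gives $\log p_0\le\Phi_\sigma(0)\le0$.

When the $\sigma_n$ are positive, put $u_n:=(v_n-v^\star)/\sigma_n$ and $\kappa_n:=\gamma\sigma_{n-1}/\sigma_n$. From $q_n-q^\star=\gamma P(v_{n-1}-v^\star)$, we obtain
$$
u_n=\Phi_{\sigma_n}(\kappa_nu_{n-1}),\qquad e_n=\frac{\sigma_n}{\tau_n}\,\kappa_nPu_{n-1}. \tag{2}
$$

### Proof of Theorem 3.2

**Step 1: Sufficiency.** The map $\mathcal V_\sigma$ is 1-Lipschitz, and $\|\mathcal V_\sigma q^\star-v^\star\|\le\sigma\log(1/p_0)$. By induction,
$$
\|q_n-q^\star\|\le\gamma^n\|q_0-q^\star\|+\log(1/p_0)\sum_{k=1}^n\gamma^k\sigma_{n-k}.
$$
Thus (G) implies $\|e_n\|\to0$.

Under (D), equation (2) holds for large $n$, and $\kappa_n\to\kappa:=\gamma/\rho<1$. Since $\|u_n\|\le\kappa_n\|u_{n-1}\|+\log(1/p_0)$, the $u_n$ are uniformly bounded. Let $\overline u$ and $\underline u$ be their pointwise upper and lower limits. We have $e^{-\Delta(x,\cdot)/\sigma_n}\to\mathbf 1_{\mathsf N(x)}$ almost everywhere. Fatou's lemma, applied to both integrals in $\Phi_{\sigma_n}$, therefore gives
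$$
\overline u\le\Phi(\kappa\overline u),\qquad\underline u\ge\Phi(\kappa\underline u).
$$
Iterating these inequalities yields $\overline u\le u^\kappa\le\underline u$. Hence $e_n\to\beta\kappa Pu^\kappa$ pointwise and boundedly.

In either case, the density of $\pi^n_x$ is proportional to $e^{e_n-\Delta/\tau_n}$, and it is at most $e^{2\|e_n\|}/p_0$. Dominated convergence gives the stated limit in total variation. The density bound also bounds the KL terms, so Lemma A.1 gives convergence of the return distributions.

**Step 2: A family of test MDPs.** Fix $b\in\{-1,0,1\}^{\{1,2,\dots\}}$ and a bounded sequence $d$. Use actions $\pm$ with a uniform reference. The states are $o'$, $o$, and $(\pm,k)$ for $k\ge1$.

- From $o'$, both actions pay $0$ and lead to $o$.
- From $o$, action $\pm$ leads to $(\pm,1)$. Action $+$ pays a fair sign, and action $-$ pays $0$.
- From $(\pm,k)$, both actions lead to $(\pm,k+1)$. They pay $0$, except that action $-$ pays $-1$ at *marked* states. We mark $(-,k)$ if $b_k=1$, and $(+,k)$ if $b_k=-1$.

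Assumption 2.1 holds with $p_0=1/2$. Initialize with $q_0=r+d_k$ at $(+,k)$ and $q_0=r$ elsewhere. If $b$ and $d$ are periodic, the rays can be folded into cycles, giving a tabular MDP.

At temperature $\sigma$, a mark lowers the soft value by $\tilde\sigma\log2$, where
$$
\tilde\sigma:=\sigma\big(1-\log_2(1+e^{-1/\sigma})\big)
$$
and $\tilde0:=0$. The ratio $\tilde\sigma/\sigma$ is bounded away from zero for bounded $\sigma$, and tends to $1$ as $\sigma\to0$. Unrolling (1) gives
$$
\log\frac{\pi^n_o(+)}{\pi^n_o(-)}=\frac{\gamma^n}{\tau_n}d_n+\log2\sum_{k=1}^nw_{n,k}b_k,\qquad w_{n,k}:=\frac{\gamma^k\tilde\sigma_{n-k}}{\tau_n}. \tag{3}
$$
We set $w_{n,k}=0$ for $k>n$.

By Lemma A.1, the return estimates on the rays tend to $\delta_0$. So $\zeta^{n+1}_{o',a}$ is asymptotic to the mixture of $\frac12(\delta_\gamma+\delta_{-\gamma})$ and $\delta_0$ with weights $\pi^n_o(+)$ and $\pi^n_o(-)$. It converges if and only if $\pi^n_o$ does, that is, if and only if (3) converges in $[-\infty,\infty]$.

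**Step 3: Necessity.** Suppose that (3) converges in $[-\infty,\infty]$ for all $b$ and $d$. Taking $b=0$ and $d_n=(-1)^n$ shows that
$$
\gamma^n/\tau_n\to0. \tag{4}
$$
From now on, take $d=0$. Choosing $b$ to be a coordinate vector shows that $w_{n,k}\to w_k\in[0,\infty]$. If $w_k=\infty$, then $\tau_{n-k}/\tau_n\to\infty$. This forces superexponential decay of $\tau_n$, contrary to (4). So every $w_k$ is finite.

We claim that the sums $\sum_kw_{n,k}$ are bounded. Otherwise, having chosen $b_1,\dots,b_j$, we could find $n>j$ with
$$
\sum_{j<k\le n}w_{n,k}>1+\sum_{k\le j}w_{n,k},
$$
because the right side is bounded in $n$. Give $b_{j+1},\dots,b_n$ a common sign, and repeat from $n$ with the opposite sign. Then (3) is alternately above $\log2$ and below $-\log2$ along a subsequence, a contradiction.

It follows that $\sum_{k\in E}w_{n,k}$ has a finite limit for every set of indices $E$. The Hahn–Schur theorem [15] states that a sequence in $\ell^1$ with this property converges in $\ell^1$. Thus $w_{n,\cdot}\to w$ in $\ell^1$.

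If $w=0$, this and (4) give (G). Otherwise, some $w_k$ is positive. The identity
$$
w_{n,j+1}=\frac{\gamma\tau_{n-1}}{\tau_n}\,w_{n-1,j}
$$
shows that $\gamma\tau_{n-1}/\tau_n\to\kappa:=w_{k+1}/w_k$, and then that $w_j=w_1\kappa^{j-1}$ for all $j$. Hence $w_1>0$, and summability gives $\kappa<1$. Also $\kappa\ge\gamma$, since $\tau_n\to0$. Finally, the definition of $w_{n,1}$ gives $\sigma_n/\tau_n\to w_1/\kappa>0$. This is (D). ∎

### Proof of Theorem 3.3

Since $\|\mathcal V_\tau q\|\le\|q\|$, the iterates are uniformly bounded. The sampling errors $M_n$ are therefore bounded martingale differences. Define the 1-Lipschitz maps
$$
H_n(e):=\tau_n^{-1}P\big(\mathcal V_{\tau_n}(q^\star+\tau_ne)-v^\star\big),
$$
and define $a_n$ by $1-a_n=(1-\alpha/n)\tau_n/\tau_{n+1}$. Then $a_n\sim(\alpha-\theta)/n$, and for large $n$,
$$
e_{n+1}=(1-a_n)e_n+a_n\kappa'_nH_n(e_n)+\frac{\alpha M_n}{n\tau_{n+1}},\qquad\kappa_n':=\frac{\gamma\alpha\tau_n}{na_n\tau_{n+1}}\to\kappa<1 .
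$$
Because $\theta<1/2$, the series of noise terms converges almost surely. Its tail $D_n$, starting from index $n$, tends to zero.

Let $e^\star:=\kappa Pu^\kappa$, and note that $\kappa_n'H_n(e^\star)\to\kappa P\Phi(\kappa u^\kappa)=e^\star$. The differences $f_n:=e_n+D_n-e^\star$ thus satisfy
$$
\|f_{n+1}\|\le\big(1-a_n(1-\kappa_n')\big)\|f_n\|+o(a_n).
$$
Since $\sum a_n=\infty$, we get $e_n\to e^\star$. Policy convergence follows as in Step 1 above.

Now let $\theta>\alpha(1-\gamma)$. Choose $L\ge3$ with $\alpha(1-\gamma\cos(2\pi/L))<\theta$, and put $\varsigma:=e^{2\pi i/L}$. Take a reward-free MDP containing a cycle $\mathbb Z/L$, along which both actions advance. From a root $o$, action $+$ leads to state $1$ of the cycle, and action $-$ leads to an absorbing state.

Initialize with $\operatorname{Re}\varsigma^j$ at cycle state $j$, with $1$ at $(o,+)$, and with $0$ elsewhere. Then $q_n(o,-)=0$ and $q_n(o,+)=\operatorname{Re}z_n$, where
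$$
z_n=\prod_{k=n_0}^{n-1}\Big(1-\frac{\alpha(1-\gamma\varsigma)}k\Big)\sim c\,n^{-\alpha(1-\gamma\varsigma)}
$$
for some $c\ne0$. We have $|z_n|/\tau_n\to\infty$, while the argument of $z_n$ diverges with vanishing increments. So the log-odds at $o$ are unbounded above and below. ∎

### A.1 Supplemental Lemma for Section 3

**Lemma A.1.** *Suppose that $\sup_{n,x}\mathrm{KL}(\pi^n_x\|\pi^{\rm ref}_x)<\infty$. Consider the trajectory from $(x,a)$ that uses $\pi^{n-t}$ at each step $t\ge1$, with rewards $R_t$. There is a constant $C$ such that, for every $k$,*
$$
\limsup_{n\to\infty}W_p\Big(\zeta^n_{x,a},\ \operatorname{law}\sum_{t<k}\gamma^tR_t\Big)\le C\gamma^k .
$$
*If also $\pi^n_y\to\pi_y$ in total variation at every state $y$ reachable from $(x,a)$, then $W_p(\zeta^n_{x,a},\zeta^\pi_{x,a})\to0$.*

*Proof.* Rewards and penalties are bounded, so all the $\zeta^n$ are supported in a common interval $[-C,C]$. Unroll (1) for $k$ steps. The result is the displayed sum, plus $k$ penalties that vanish uniformly as $n\to\infty$, plus a remainder of size at most $C\gamma^k$. This proves the first claim.

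For the second, couple the trajectory with one that follows $\pi$. They disagree within $k$ steps with probability at most
$$
\sum_{t=1}^k\mathbb E^\pi\|\pi^{n-t}_{X_t}-\pi_{X_t}\|_{\rm TV}.
$$
This tends to zero by dominated convergence. Now let $k\to\infty$. ∎

## B Proofs for Section 4

### Proof of Theorem 4.1

Write $w_{xa}:=\pi^{\rm ref}_x(a)$, and discard actions of zero weight. We construct $g,m,h$ from the MDP alone, and then trap $u_n$ between approximate solutions of (2). We repeatedly use Tarski's theorem: a monotone self-map of a closed order interval in $\mathbb R^d$ has a fixed point.

**Step 1: Classes and exits.** A *circulation* is a nonnegative weight $\mu$ on optimal pairs with $\sum\mu(x,a)(P_{x,a}-\delta_x)=0$. Nonzero circulations exist, because every policy has an invariant distribution. An optimal pair is *internal* if some circulation charges it, and is an *exit* otherwise.

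By summing, we obtain a circulation that charges all internal pairs. Its state marginal is invariant under the policy it induces. The support of this marginal therefore splits into *classes*, each closed and strongly connected under internal actions. The *blocks* are these classes together with the remaining states, taken as singletons.

For an exit $(x,a)$, the vector $\delta_x-P_{x,a}$ is not in the cone generated by the vectors $P_{y,b}-\delta_y$ of optimal pairs. Farkas' lemma gives a function $\psi$ with $P_{y,b}\psi\le\psi(y)$ for all optimal pairs, strictly so at $(x,a)$. Summing over exits, scaling, and adding a constant, we obtain such a $\psi\ge0$ with
$$
P_{x,a}\psi\le\psi(x)-1\quad\text{for every exit }(x,a). \tag{5}
$$
By the minimum principle, $\psi$ is constant on each class.

We next use a theorem of [11]. Let $F:\mathbb R^d\to\mathbb R^d$ be monotone and commute with adding constants. Draw an edge $i\to j$ when $F_i(t\mathbf 1_{\{j\}})\to\infty$ as $t\to\infty$. If this graph is strongly connected, then $F(u)-u$ is constant for some $u$.

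On each class $C$, this gives a number $g_C$ and a function $h^0$ for which
$$
\bar\pi_x(a):=w_{xa}e^{P_{x,a}h^0-h^0(x)-g_C}
$$
is a probability distribution on the internal actions at each $x\in C$. The induced chain $\bar P$ is irreducible on $C$. Let $\nu_C$ be its invariant law, and normalize $h^0$ by $\nu_Ch^0=0$. On a block $B$ that is not a class, set $h^0=0$ and $g_B=-\infty$.

**Step 2: The functions $g$ and $m$.** There is a function $g$, constant on blocks, with
$$
g(B)=\max\Big\{g_B,\ \max_{\text{exits }(x,a),\,x\in B}P_{x,a}g\Big\}.
$$
Indeed, the right side is monotone in $g$ and preserves the range $[\min_Cg_C,\max_Cg_C]$. Call an exit *tight* if $P_{x,a}g=g(x)$. We distinguish three kinds of block:

- $B$ is *fast* if $g_B<g(B)$;
- $B$ is *slow* if $g_B=g(B)$ and $B$ has a tight exit;
- $B$ is *final* if $g_B=g(B)$ and $B$ has no tight exit.

Every fast block has a tight exit. Slow and final blocks are classes.

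By (5), there is likewise a function $m$, constant on blocks and with $0\le m\le\psi$, that vanishes on final blocks and otherwise satisfies
$$
m(B)=\mathbf 1_{\{B\text{ slow}\}}+\max_{\text{tight exits }(x,a),\,x\in B}P_{x,a}m .
$$
Call the exits attaining this maximum *active*. Note that $m\ge1$ on slow classes.

**Step 3: The function $h$.** Define a smooth monotone map $\Psi$ as follows. On final classes, $\Psi h:=h^0$. On a slow class $C$,
$$
\Psi h(x):=h^0(x)+\log\Big(\frac1{m(C)}\sum_{\text{active }(y,a),\,y\in C}\nu_C(y)\,w_{ya}\,e^{P_{y,a}h-h^0(y)-g(y)}\Big).
$$
On fast blocks,
$$
\Psi h(x):=-g(x)+\log\sum_{a\text{ internal or active}}w_{xa}e^{P_{x,a}h}.
$$

For large $K$, the function $h^+:=h^0+K\psi$ satisfies $\Psi h^+\le h^+$. This is clear on final classes, and it follows from (5) on slow ones. On a fast block $B$,
$$
e^{\Psi h^+-h^+}=e^{g_B-g(B)}+O(e^{-K})<1 .
$$

For a lower bound, define $H$ on each fast class as the expected time for $\bar P$ to reach a state with an active exit. Set $H=0$ elsewhere, and put $\psi':=(1+\|H\|)\psi+H$. Then $P_{x,a}\psi'\le\psi'(x)-1$ for every active exit. At a fast state with no active exit, the same inequality holds for some internal action. Consequently, $h^-:=h^0-K\psi'$ satisfies $\Psi h^-\ge h^-$ for large $K$. So $\Psi$ has a fixed point $h\in[h^-,h^+]$.

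Let $J$ be the Jacobian of $\Psi$ at $h$. Its rows vanish at final states and are probability vectors elsewhere. They are identical within each slow class. Each nonfinal row charges a state with smaller $\psi'$, so $J$ has spectral radius less than one.

Put $\varphi:=(I-J)^{-1}\mathbf 1_{\rm nonfinal}$ and $h_t:=h+t\varphi$. Then $h_t=h^0$ on final classes, and $h_t-h^0$ is constant on each slow class. Moreover,
$$
\Psi h_t-h_t=-t+O(t^2)\quad\text{at nonfinal states}. \tag{6}
$$

**Step 4: Approximate solutions.** Let $\varepsilon_n:=1-\kappa_n$ and $\lambda_n:=e^{-\ell_n}$. Call a nonnegative sequence *negligible* if it is bounded by a summable sequence plus $o(\varepsilon_n)$. We use the estimates of Lemma B.1 throughout.

Fix $t\ne0$ small enough that (6) has the sign of $-t$. On a slow class $C$, put
$$
f(x):=\sum_{a\text{ active}}w_{xa}e^{P_{x,a}h_t-h_t(x)-g(x)},\qquad\text{so that}\qquad \nu_Cf=m(C)\,e^{(\Psi h_t-h_t)(C)}.
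$$
Choose $\chi$, supported on slow classes, and $\chi'$, supported on final classes, to solve
$$
\chi-\bar P\chi=f-\nu_Cf,\qquad \bar P\chi'-\chi'=\bar Ph^0
$$
on those classes. These Poisson equations are solvable because their right sides have $\nu_C$-mean zero. Define
$$
\hat u_n:=c_ng+\ell_nm+h_t+\lambda_n\chi+\varepsilon_n\chi',\qquad E_n:=\exp\big(\Phi(\kappa_n\hat u_{n-1})-\hat u_n\big).
$$
Recall that $\kappa_nc_{n-1}=c_n-1$ and $\kappa_n\ell_{n-1}=\ell_n-\lambda_n$. Writing $P$ for $P_{x,a}$, the contribution of an optimal pair $(x,a)$ to $E_n(x)$ is therefore
$$
w_{xa}\exp\Big(c_n\big(Pg-g(x)\big)+\ell_n\big(Pm-m(x)\big)+Ph_t-h_t(x)-Pg+\varrho_n\Big), \tag{7}
$$
where
$$
\varrho_n:=-\lambda_nPm-\varepsilon_nPh_t+\kappa_n\lambda_{n-1}P\chi-\lambda_n\chi(x)+\kappa_n\varepsilon_{n-1}P\chi'-\varepsilon_n\chi'(x)
$$
tends to zero. Since $\ell_n=o(c_n)$, an exit that is not tight contributes $O(\lambda_n^2)$. We evaluate the other terms according to the block of $x$.

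*Fast blocks.* Tight exits that are not active contribute $o(1)$. Hence $E_n(x)\to e^{(\Psi h_t-h_t)(x)}$.

*Slow classes.* An internal action contributes $\bar\pi_x(a)e^{\varrho_n}$, with
$$
\varrho_n=\lambda_n\big(P\chi-\chi(x)-m(C)\big)+o(\lambda_n).
$$
Active exits contribute $\lambda_nf(x)+o(\lambda_n)$ in total, and other tight exits contribute $o(\lambda_n)$. By the choice of $\chi$,
$$
E_n(x)=1+\lambda_n\,m(C)\big(e^{(\Psi h_t-h_t)(C)}-1\big)+o(\lambda_n).
$$

*Final classes.* There are no tight exits. An internal action contributes $\bar\pi_x(a)e^{\varrho_n}$, with
$$
\varrho_n=\varepsilon_n\big(P\chi'-\chi'(x)-Ph^0\big)+O(\varepsilon_{n-1}-\varepsilon_n+\varepsilon_n^2).
$$
By the choice of $\chi'$, the first term averages to zero under $\bar\pi_x$. So $|E_n(x)-1|$ is negligible.

By (6), at nonfinal states $E_n-1$ eventually has the sign of $-t$. Replacing $\Phi$ by $\Phi_{\tau_n}$ adds the suboptimal actions. Each contributes $\exp(-\Delta/\tau_n+O(n))$, which is summable because $\tau_n$ decays exponentially. Therefore, for some negligible $\delta_n$ and all large $n$,
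$$
\Phi_{\tau_n}(\kappa_n\hat u_{n-1})\le\hat u_n+\delta_n\ \text{ if }t>0,\qquad \Phi_{\tau_n}(\kappa_n\hat u_{n-1})\ge\hat u_n-\delta_n\ \text{ if }t<0. \tag{8}
$$

**Step 5: Conclusion.** For $t>0$, let $d_n:=\|(u_n-\hat u_n)_+\|$. By (2), (8), and monotonicity, $d_n\le\kappa_nd_{n-1}+\delta_n$. Lemma B.1 gives $d_n\to0$. The case $t<0$ gives the matching lower bound. Letting $t\to0$, we conclude that
$$
u_n=c_ng+\ell_nm+h+o(1).
$$

By (2),
$$
\pi^n_x(a)=w_{xa}\exp\big(-\Delta(x,a)/\tau_n+\kappa_nP_{x,a}u_{n-1}-u_n(x)\big).
$$
Expanding as in (7), this tends to $w_{xa}e^{P_{x,a}h-h(x)-g(x)}$ for internal pairs and for active exits of fast blocks. It tends to zero for all other pairs. The limit, which we call $\pi^{[1]}$, does not depend on the schedule or the initialization. Lemma A.1 gives convergence of the return distributions.

Finally, let $\kappa^{(j)}\in(\gamma,1)$ increase to $1$. Build a schedule in stages. In stage $j$, keep $\kappa_n=\kappa^{(j)}$ for at least $1/(1-\kappa^{(j)})$ steps, and then until $\pi^n$ is within $1/j$ of $\pi^{[\kappa^{(j)}]}$. Each stage ends, by Theorem 3.2. The resulting schedule is critical, so $\pi^{[\kappa^{(j)}]}\to\pi^{[1]}$. ∎

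### Proof of Theorem 4.2

Condition (4) was derived from a periodic test MDP, which is tabular. This proves necessity.

Conversely, $\tau_n/\gamma^n\to\infty$ and $\tau_n\to0$ imply $\gamma\le\rho\le1$. If $\rho>\gamma$, apply Theorem 3.2. If $\rho=\gamma$, the ratios $\tau_{n+1}/\tau_n$ cannot be eventually at most $\gamma$, so they eventually decrease to $\gamma$. After discarding finitely many iterations, the schedule is critical, and Theorem 4.1 applies. ∎

### Proof of Theorem 4.4

**Step 1: Reduction to a planar map.** Let $|y|_\eta:=\eta\log\cosh(y/\eta)$, with $|y|_0:=|y|$, and define
$$
F_\eta(y,s):=\big(|y|_\eta-|s|_\eta,\ \ |y+s|_\eta-|y-s|_\eta\big).
$$
Put $\Lambda:=\gamma^L/4$ and $\eta_k:=\tau_{kL}/\Lambda^k$, so that $\eta_k\le\bar\tau3^{-k}$. Set
$$
z_k=(y_k,s_k):=\Lambda^{-k}\big(v_{kL}(1)-v_{kL}(2),\ v_{kL}(3)-v_{kL}(4)\big).
$$
At decision states, $q_{n+L}(i,a)=\gamma^LK_{i,a}v_n$. The soft value of two action values $c\pm y$ at temperature $\tau$ is $c+|y|_\tau$. It follows that
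$$
z_k=F_{\eta_k}(z_{k-1}),\qquad q_{kL}(o,+)-q_{kL}(o,-)=\Lambda^ks_{k-1}. \tag{9}
$$

Adding constants to $q_0(1,\cdot)$ and $q_0(3,\cdot)$ translates $z_0$. By Fubini's theorem, it suffices to treat almost every $z_0$ in an arbitrary compact set $Z\subset\{\|z\|_1>\bar\tau\}$.

**Step 2: Bounded densities.** By Lemma B.2(i), $\|z_k\|_1$ differs from $\|z_0\|_1$ by at most $2\sum_{j\ge1}\eta_j\le\bar\tau$. So all orbits from $Z$ stay in a compact annulus $\Omega$ that excludes the origin. The angle coordinate of Lemma B.2 is Lipschitz on $\Omega$. Hence the angles $t_k$ of $z_k$ satisfy
$$
t_{k+1}=2t_k+O(3^{-k})\pmod 1. \tag{10}
$$

Since $\sum\eta_k<\infty$, the constants $M_{\eta_k}$ of Lemma B.2(ii) have a finite product. Thus the image of Lebesgue measure on $Z$ under $z_0\mapsto z_k$ has a density bounded uniformly in $k$. The same is then true of its image under $z_0\mapsto t_k$.

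By the Borel–Cantelli lemma, for almost every $z_0$,
$$
\operatorname{dist}\big(t_k,\{0,\tfrac12\}\big)\ge k^{-2}\quad\text{for all large }k. \tag{11}
$$
In particular, $|s_{k-1}|$ is eventually at least a constant times $k^{-2}$, while $\eta_k\le\bar\tau3^{-k}$. Put $\omega_k:=\mathbf 1\{s_{k-1}>0\}$. Then (9) gives $\pi^{kL}_o(+)-\omega_k\to0$.

**Step 3: Normality.** For $0\le i\le2j$, equation (10) gives
$$
t_{j^2+i}=2^it_{j^2}+O(4^j3^{-j^2}).
$$
Also $s_k>0$ exactly when $t_k\in(0,\frac12)$. By (11), for large $j$ the block $\omega_{j^2+1},\dots,\omega_{(j+1)^2}$ therefore consists of the complements of the first $2j+1$ binary digits of $t_{j^2}$.

Fix a word of length $l$ and a tolerance. Among $2j+1$ independent fair bits, the frequency of the word differs from $2^{-l}$ by more than the tolerance with probability exponentially small in $j$. This follows from Hoeffding's inequality, applied to each residue class of starting positions modulo $l$. The bounded density of $t_{j^2}$ transfers this estimate to its digits.

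By Borel–Cantelli again, for almost every $z_0$ all word frequencies within the blocks converge to their correct values. The block lengths tend to infinity and are negligible compared with their partial sums. So $(\omega_k)$ is normal.

**Step 4: Return distributions.** Apply the first part of Lemma A.1 to $\zeta^{kL}_{o,-}$. On its $i$th return to $o$, the trajectory uses $\pi^{(k-i)L}$. Hence
$$
W_p\big(\zeta^{kL}_{o,-},\ \mu_{(\omega_{k-1},\dots,\omega_1,0,0,\dots)}\big)\to0 .
$$
By normality, these reversed sequences equidistribute for the fair product measure, which has full support. Since $\omega\mapsto\mu_\omega$ is continuous, both remaining claims follow. ∎

### B.1 Supplemental Lemmas for Section 4

**Lemma B.1.** *For a critical schedule, the following hold.*

1. *We have $\ell_n\uparrow\infty$, $\ell_n=o(c_n)$, $c_n\le n$, $\lambda_{n-1}/\lambda_n\to1$, and $\varepsilon_n=o(\lambda_n)$.*
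2. *The sequences $\lambda_n^2$, $\varepsilon_n^2$, and $\varepsilon_{n-1}-\varepsilon_n$ are negligible.*
3. *If $0\le d_n\le\kappa_nd_{n-1}+\delta_n$ for all large $n$, with $\delta_n$ negligible, then $d_n\to0$.*

*Proof.* The map $\ell\mapsto\ell-e^{-\ell}$ is an increasing bijection, and $\kappa_n$ is nondecreasing. So $\ell_n$ is well defined and, by induction, nondecreasing. A finite limit would satisfy $\ell=\ell+e^{-\ell}$, so $\ell_n\to\infty$. Its recursion reads
$$
\lambda_n=(\ell_n-\ell_{n-1})+\varepsilon_n\ell_{n-1}, \tag{12}
$$
with both terms nonnegative. This gives $\lambda_{n-1}/\lambda_n\to1$ and $\varepsilon_n=o(\lambda_n)$.

Let $S_n:=(\kappa_1\cdots\kappa_n)^{-1}=\tau_n/(\tau_0\gamma^n)$, which increases to infinity. Then
$$
c_n=S_n^{-1}\sum_{k=1}^nS_k,\qquad \ell_n=S_n^{-1}\sum_{k=1}^nS_k\lambda_k .
$$
Hence $c_n\le n$, and $\ell_n/c_n\to0$ because $\lambda_k\to0$. This proves part 1.

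For part 2, multiply (12) by $\lambda_n$. The first resulting term has sum at most $\int_0^\infty e^{-\ell}d\ell$, and the second is $o(\varepsilon_n)$. The claims about $\varepsilon_n$ hold because it decreases to zero.

For part 3, we have $S_nd_n\le O(1)+\sum_{k\le n}S_k\delta_k$. The summable part of $\delta_k$ contributes $o(S_n)$ by Kronecker's lemma. The other part does too, because $S_k\varepsilon_k=S_k-S_{k-1}$. ∎

For $z\ne0$, define its *angle* $t\in\mathbb R/\mathbb Z$ as the normalized counterclockwise arclength from $(1,0)$ to $z/\|z\|_1$ along the unit $\ell^1$ circle. With $R=\|z\|_1$, Lebesgue measure is $4R\,dR\,dt$.

**Lemma B.2.**

*(i) The map $F_0$ preserves $\|z\|_1$ and doubles the angle. Moreover, $\|F_\eta(z)-F_0(z)\|_1\le2\eta$ for all $z$.*

*(ii) Let $\Omega=\{R_1\le\|z\|_1\le R_2\}$ with $R_1>0$. There are finite constants $M_\eta\ge1$, with $M_\eta=1+O(\eta)$ as $\eta\to0$, such that*
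$$
\operatorname{Leb}\big(\Omega\cap F_\eta^{-1}(E)\big)\le M_\eta\operatorname{Leb}(E)\quad\text{for all Borel }E .
$$

*Proof.* Suppose $y,s\ge0$ and $y+s=1$, so that the angle is $s/4$. Then $F_0(y,s)=(y-s,\,2\min\{y,s\})$, which has norm $1$ and angle $s/2$. The general case follows because $F_0$ is positively homogeneous, is even, and commutes with $(y,s)\mapsto(y,-s)$. The error bound follows from $0\le|y|-|y|_\eta\le\eta\log2$. This proves (i). It also shows that $F_0$ preserves Lebesgue measure, so we may take $M_0=1$.

Let $\eta>0$. Denote by $a,b,c,d$ the values of $\tanh(\cdot/\eta)$ at $y$, $s$, $y+s$, and $y-s$. Then
$$
\det DF_\eta=a(c+d)+b(c-d).
$$
Both $a$ and $c+d$ have the sign of $y$, and both $b$ and $c-d$ have the sign of $s$. So the determinant is positive away from the origin.

Next, $F_\eta(z)=0$ forces $|y|=|s|$ and $|y+s|=|y-s|$, hence $z=0$. Together with (i), this shows that $F_\eta$ is a proper local diffeomorphism of the punctured plane, and therefore a covering map. By (i), its winding number on large circles is two. So it is exactly two-to-one.

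On $\Omega$, all but the smallest of $|y|,|s|,|y+s|,|y-s|$ are at least $R_1/4$. Replacing the three corresponding hyperbolic tangents by signs changes the determinant by $O(\eta)$. These signs satisfy:

- $b=c=-d$ if $|y|$ is smallest;
- $a=c=d$ if $|s|$ is smallest;
- $a=d=-b$ if $|y+s|$ is smallest;
- $a=b=c$ if $|y-s|$ is smallest.

In each case, $a(c+d)+b(c-d)=2$, whatever the value of the fourth variable. Thus $\det DF_\eta=2+O(\eta)$ uniformly on $\Omega$. The change of variables formula now gives (ii), with $M_\eta:=\max\{1,\ 2/\min_\Omega\det DF_\eta\}$. ∎
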